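# Learning Matching Mixtures: A Tight Quasi-Polynomial Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

A $k$-matching mixture generates an unordered batch by drawing exactly one point from each of $k$ Gaussians. Azimi et al. (2012) introduced this model for batch active learning and fitted a restricted version of it. We determine the cost of recovering its components, with unknown means, unknown covariances and no separation. At small constant accuracy, and for covariances within a constant factor of one another, the sample and time complexity is $k^{\Theta(\log k/\log\log k)}$, up to factors polynomial in the dimension and the bit range of the parameters. For arbitrary covariances the same algorithm has exponent $O(\log k)$. By comparison, independent draws from the same components require $\exp(k^{\Omega(1)})$ samples.

## 1. Introduction

We study the estimation of $k$ Gaussians $f_1,\dots,f_k$ on $\mathbb R^d$ from unlabeled batches. Each batch holds one independent draw from every $f_i$, but does not reveal which point came from which Gaussian. The goal is to find all of the components.

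Azimi et al. (2012) proposed this *$k$-matching mixture model* ($k$-MMM) to describe the $k$ queries of a sequential active learner. An ordinary mixture can draw repeatedly from one component, so it misses the diversity of those queries. To fit their model, they fixed a known common covariance, restricted the means to a finite pool, and kept only the best matching in the likelihood. Even the resulting problem is NP-hard. This leaves two basic questions. Can the model itself be estimated efficiently? And how much information does the constraint of one point per component carry?

An obvious approach is to keep one random point per batch and apply an algorithm for Gaussian mixtures (Moitra & Valiant, 2010; Belkin & Sinha, 2010). These algorithms are polynomial only for fixed $k$, and Moitra and Valiant showed that parameter recovery can need exponentially many samples. Tuan and Hiep (2026) obtain polynomial-time density estimation for location mixtures, but an accurate density need not identify the components. Han and Niles-Weed (2024) showed that, for suitably overlapping components, a whole batch has bounded divergence from $k$ independent draws. Other work assumes groups of points known to share a component (Rabani et al., 2014). In the closest such result, Kong et al. (2020) learn separated mixtures of linear regressions in quasi-polynomial time from groups of logarithmic size. In a batch, however, no two points ever share a component.

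We show that the matching constraint reduces the cost from $\exp(k^{\Omega(1)})$ to quasi-polynomial, and we identify the exponent. Correlations inside batches simulate $m$ draws from a common component at cost $k^{O(m)}$. The problem is then to find the right $m$. Classifying a group of draws among $k$ components can take $m\approx\log k$. We show that $\log k/\log\log k$ is the correct order for recovery, by computing high moments of a small random sketch of the parameters. The matching lower bound rests on a mean value identity that hides one Gaussian among distant ones.

Several tools are borrowed. Extracting power sums from a generating function is classical, and is used for sums of categorical variables by Diakonikolas et al. (2016). Our recursive subspace construction adapts the implicit moment method of Li and Liu (2022). The sketch is a variant of Johnson and Lindenstrauss (1984), and gradually removing noise is familiar from diffusion methods (Chen et al., 2025). The lower bound uses the designs of Kane (2015) and an orthogonal expansion like that of Han and Niles-Weed (2024).

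## 2. Matching Mixtures

Throughout, $c$ and $C$ denote positive absolute constants that may change from line to line. We write $|\cdot|$ for the Euclidean or Frobenius norm.

### 2.1. The Estimation Problem

**Matching Mixture Model.** Let $f_i=N(\mu_i,\Sigma_i)$, and let $Q^k$ be the law of $\{x_1,\dots,x_k\}$ for independent $x_i\sim f_i$. The model is *$b$-bounded* if $|\mu_i|\le2^b$ and $2^{-b}I\preceq\Sigma_i\preceq2^bI$ for all $i$. It is *$\kappa$-comparable* if $\Sigma_i\preceq\kappa\Sigma_j$ for all $i,j$. Comparability restricts neither the means nor the shape that the covariances share. The version fitted by Azimi et al. has $\kappa=1$.

**Estimating $Q^k$.** Their method selects the fitted means as its batch, so we ask for the components themselves.

**Definition 1.** *A list of at most $k$ Gaussians $\varepsilon$-recovers $Q^k$ if every component is within total variation distance $\varepsilon$ of a member of the list, and every member is within $\varepsilon$ of a component.*

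No estimator achieves this with polynomially many batches, whatever its running time.

**Theorem 1.** *There are constants $c,\varepsilon_0>0$ such that, for every large $k$, the following holds in some dimension $d\le\log k$. Any estimator that $\varepsilon_0$-recovers every centered, $1$-bounded, $2$-comparable $k$-MMM with probability $2/3$ needs*
$$k^{\,c\log k/\log\log k}$$
*batches. Given independent draws from $\frac1k\sum_if_i$ instead, it needs $\exp(k^c)$ draws, already for $d=4$. (The proof is in the appendix.)*

Section 3 gives an algorithm that matches the first bound.

### 2.2. Simulating Repeated Draws

Let $\mathbb E_i$ denote expectation when all input points are independent draws from $f_i$. An *$m$-view query* asks for $\sum_i\mathbb E_i\phi$, where $\phi$ is a possibly randomized complex function of $m$ points.

**Lemma 1.** *Suppose $m\le k^{O(1)}$ and $\sum_i\mathbb E_i|\phi|^2\le V$. The query can be answered within $\xi$, with probability $1-\beta$, using $\mathrm{poly}(k^m,V,1/\xi,1/\beta)$ batches and evaluations of $\phi$.*

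*Proof.* Let $\nu_j$ be the sum of $f_{i_1}\otimes\dots\otimes f_{i_j}$ over distinct indices. It has known mass at most $k^j$. When nonzero, it is proportional to the law of $j$ points drawn without replacement from one batch.

For test functions $g_1,\dots,g_m$, take the logarithm of $\prod_i(1+\sum_jz_j\mathbb E_ig_j)$ and compute the coefficient of $z_1\cdots z_m$ in two ways. This gives
$$\sum_if_i^{\otimes m}=\sum_\pi(-1)^{m-|\pi|}\frac{(|\pi|-1)!}{(m-1)!}\bigotimes_{J\in\pi}\nu_{|J|},$$
where $\pi$ ranges over partitions of $\{1,\dots,m\}$. There are at most $m^m$ terms. Each has mass at most $k^m$ and can be sampled with one batch per block. Setting $\phi$ to zero wherever $|\phi|>2V/\xi$ changes the answer by at most $\xi/2$. Each term can then be estimated by averaging. $\square$

**Summary of Approach.** We add enough noise to make all components alike, then remove it slowly while maintaining a list of approximations. Around each member of the list, a likelihood test discounts distant components. We compute the weighted moments of a random sketch of the parameters. Polynomials in the sketch then concentrate the weight near one component at a time, which yields a more accurate list.

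## 3. Estimation Approach

We count real arithmetic operations, with Gaussian sampling and polynomial-cost eigendecomposition as primitives.

**Theorem 2.** *Let $1/k\le\varepsilon\le1/2$. An algorithm $\varepsilon$-recovers any $b$-bounded $k$-MMM on $\mathbb R^d$ with probability at least $0.9$. Its time and number of batches are at most*

*(i) $\mathrm{poly}(d,b)\,k^{O(\varepsilon^{-2}\log k)}$ in general;*

*(ii) $\mathrm{poly}(d,b)\,k^{O(\log k/\log\log k)}$ if the model is known to be $\kappa$-comparable with $\kappa/\varepsilon\le(\log k)^{1/10}$.*

### 3.1. Annealing Algorithm

Let $\mathrm{BC}(f,g)=\int\sqrt{fg}$. The Hellinger metric is $H=\sqrt{1-\mathrm{BC}}$, and total variation distance is at most $\sqrt2H$. Given a Gaussian $g$, choose affine coordinates in which $g=N(0,I)$, and represent $f=N(\mu,\Sigma)$ by
$$\theta(f)=\begin{pmatrix}\Sigma-I&\mu\\ \mu^\top&0\end{pmatrix}.$$

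**Lemma 2.** *(a) $\mathrm{BC}(f,g)\le(1+|\theta(f)|^2)^{-c}$. If $\Sigma\preceq\kappa I$ with $\kappa\ge1$, then $\mathrm{BC}(f,g)\le\exp(-c|\theta(f)|^2/\kappa^2)$.*

*(b) If $|\theta(f)|,|\theta(f')|\le1/2$, then $H(f,f')\le C|\theta(f)-\theta(f')|$ and $\int f^2/g\le\exp(C|\theta(f)|^2)$.*

*Proof.* Diagonalize $\Sigma$, with eigenvalues $\lambda_j$ and mean coordinates $u_j$. Then $-4\log\mathrm{BC}=\sum_je_j$, where
$$e_j=\log\Big(1+\frac{(\lambda_j-1)^2}{4\lambda_j}\Big)+\frac{u_j^2}{1+\lambda_j}.$$
With $x=\exp(e_j)$ we have $1+\lambda_j\le4x$, so
$$1+(\lambda_j-1)^2+2u_j^2\le1+24x(x-1)\le x^{48}.$$
If $\lambda_j\le\kappa$, then $e_j\ge((\lambda_j-1)^2+2u_j^2)/(8\kappa^2)$. These bounds give (a).

For (b), standardizing $f'$ changes parameter differences by a constant factor and leaves all $\lambda_j\ge1/3$. Then $e_j\le(\lambda_j-1)^2+u_j^2$, and $H^2\le-\log\mathrm{BC}$ gives the first claim. The second follows from
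$$\int f^2/g=\prod_j\big(1-(\lambda_j-1)^2\big)^{-1/2}\exp\big(u_j^2/(2-\lambda_j)\big).\qquad\square$$

Let $\delta$ be a sufficiently small constant multiple of $\varepsilon$. By Lemma 2, there is a constant $C_0\ge1$, also valid in part (b), such that
$$H(f,g)\le2\delta\quad\Longrightarrow\quad|\theta(f)|\le C_0\delta\ \text{ and }\ \int f^2/g\le e^{C_0\delta^2}.\tag{1}$$

Call a list *$u$-accurate* if it satisfies Definition 1 with Hellinger distance $u$. The main step is the following lemma, proved in Sections 3.2–3.4. Here $t=O(\varepsilon^{-2}\log k)$ in case (i) and $t=O(\log k/\log\log k)$ in case (ii).

**Lemma 3.** *Given a $2\delta$-accurate list $G$ and $g\in G$, we can compute a set of candidate Gaussians at cost $\mathrm{poly}(d,k^t,1/\beta)$. With probability $1-\beta$, every candidate is within $\delta/4$ of a component, and every component within $2\delta$ of $g$ is within $\delta/4$ of a candidate.*

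**Algorithm 1** Annealed Recovery

**Require:** Batches from $Q^k$.
**Ensure:** A list $G$ that $\varepsilon$-recovers $Q^k$.

```
σ ← C d 4^b / δ²;  G ← {N(0, σI)}
while σ > c δ 2^(-b) / √d do
    σ ← (1 − cδ/√d) σ
    run Lemma 3 for each g ∈ G, adding N(0, σI) noise to every point
    G ← a maximal set of candidates with pairwise distances > δ/2
end while
return G
```

We claim that $G$ stays $\delta$-accurate for the noisy components $N(\mu_i,\Sigma_i+\sigma I)$. Adding noise preserves comparability. By Lemma 2(b), the claim holds initially, and each decrease of $\sigma$ moves every component by at most $\delta$. Thus Lemma 3 applies. Two retained candidates cannot lie within $\delta/4$ of the same component, so at most $k$ remain. By maximality, every component is within $3\delta/4$ of one of them.

Removing the final noise costs at most another $\delta$. The output is therefore $2\delta$-accurate, and it $\varepsilon$-recovers $Q^k$.

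### 3.2. Discounting Distant Components

Fix $G$ and $g$, standardize $g$, and write $\theta_i=\theta(f_i)$. Call $i$ a *target* if $H(f_i,g)\le2\delta$. We use a distortion $\omega$, a radius $R$, a test size $t$, and the integers
$$a=\lceil C\log k/\log\omega\rceil,\qquad n=\lceil C(\omega^2R/\delta)\log k\rceil\ge a.$$

| | $\omega$ | $R$ | $t$ |
|---|---|---|---|
| Case (i) | $20$ | $C_1\delta$ | $\lceil Cn/\delta^2\rceil$ |
| Case (ii) | $(\log k)^{1/20}$ | $(\log k)^{1/3}$ | $a$ |

The constant $C_1$ is large compared with $C_0$, and $C_1\delta\le1$. The constants in $a$, $n$ and $t$ are then chosen sufficiently large, in that order. In case (ii) we may assume that $k$ is large, since otherwise case (i) suffices.

Put $\Gamma=k^t$. We have $n=O(\log k)$ in case (i) and $n=O(\log^{1.6}k)$ in case (ii). In both cases,
$$\big(Cn(2+R)/\delta\big)^n\le\Gamma^{O(1)},\qquad\big(C\omega^2R/\delta\big)^{a^2}\le\Gamma^{O(1)}.\tag{2}$$

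We *accept* a block $X$ of $t$ points if its likelihoods satisfy
$$h(X)\le4k\,e^{C_0\delta^2t}\,g(X)\quad\text{for all }h\in G.$$
Let $w_i$ be the acceptance probability under $f_i$. Every query below is multiplied by the indicator that a separate block is accepted. This gives component $i$ the weight $w_i$.

**Lemma 4.** *Targets have $w_i\ge1/2$. For any prescribed constant $C_2$, the parameters can be chosen so that*
$$w_i\le(2|\theta_i|/R)^{-C_2n}\quad\text{whenever }|\theta_i|\ge R.\tag{3}$$

*Proof.* If $H(f_i,h)\le2\delta$, then (1) and Cauchy–Schwarz give
$$\Pr\nolimits_{f_i}[E]^2\le e^{C_0\delta^2t}\Pr\nolimits_h[E]$$
for every event $E$ about the block. Under $g$, Markov's inequality bounds the rejection probability by $e^{-C_0\delta^2t}/4$. This proves the first claim.

For any $i$, choose $h\in G$ within $2\delta$ of $f_i$. Markov's inequality for $\sqrt{g(X)/h(X)}$ gives
$$w_i^2\le2\sqrt k\,e^{2C_0\delta^2t}\,\mathrm{BC}(g,h)^t.$$
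Apply (1) in the coordinates of $h$ and change back to those of $g$. This shows $|\theta_i-\theta(h)|\le C_0\delta(1+|\theta(h)|)$. So if $x=|\theta_i|\ge R$, then $|\theta(h)|\ge x/2$.

In case (i), Lemma 2(a) and the choice of $C_1$ give $w_i\le k(1+x^2)^{-ct}$. Since $R\le1$,
$$\log(1+x^2)\ge R^2\log(1+x^2/R^2)\ge R^2\log(2x/R).$$
As $k\le2^n$, a large enough constant in $t$ yields (3).

In case (ii), $g$ is close to a component, so the covariance of $h$ is at most $4\kappa I$. Since $R\gg\kappa$, Lemma 2(a) gives $w_i\le k\exp(-ctx^2/\kappa^2)$. Now (3) follows from $x^2\ge R^2\log(2x/R)$ and
$$\frac{tR^2}{\kappa^2n}\ge\frac{c(\log k)^{1/30}}{\log\log k}\longrightarrow\infty.\qquad\square$$

Set $N_i=4n(2+|\theta_i|)$. Factors $N_i^{O(n)}$ will appear below, with implied constants independent of $C_2$. Taking $C_2$ large, (2) and (3) give
$$\sqrt{w_i}\,N_i^{O(n)}\le\Gamma^{O(1)}\quad\text{for every }i.\tag{4}$$

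### 3.3. Moments of a Sketch

Estimating a polynomial of degree $n$ in $\theta_i$ one factor at a time would take about $n$ views. We reduce this to $O(a)$ in three steps.

**Powers from Two Views.** Let $\mathcal F_p$ be the real homogeneous polynomials of degree $2p$ in $d+1$ variables. Give it the inner product $\langle P,Q\rangle=\mathbb E\,P(\zeta)\overline{Q(\zeta)}$, where $\zeta$ is a standard complex Gaussian vector. If $T_P$ is the symmetric coefficient tensor of $P$, then $\|P\|^2=(2p)!\,|T_P|^2$. Symmetrization is a contraction, so
$$\|PQ\|^2\le\binom{\deg P+\deg Q}{\deg P}\|P\|^2\|Q\|^2.\tag{5}$$
Let $q_i(\zeta)=\zeta^\top\theta_i\zeta$. Then $\|Pq_i\|\le2p|\theta_i|\,\|P\|$ for $P\in\mathcal F_{p-1}$, and $\|q_i^p\|\le N_i^p$ for $p\le2n$.

Given two points $x,x'$, draw a standard complex Gaussian scalar $s$ and a vector $z\sim N(0,I_d)$. Using either square root, form
$$y=\Big(s\,\frac{x+x'}2+\sqrt{2-s^2}\;\frac{x-x'}2+\mathrm iz,\ \ \bar s\Big)\in\mathbb C^{d+1}.$$

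**Lemma 5.** *For $P\in\mathcal F_p$ with $p\le2n$, the statistic $2^pp!\,P(y)$ has mean $\langle P,q_i^p\rangle$ under $f_i$. Its second moment is at most $N_i^{O(p)}\|P\|^2$.*

*Proof.* Given $s$, the vector $y$ is Gaussian with mean $(s\mu_i,\bar s)$. Its centered part $y_0$ has $\mathbb Ey_0y_0^\top=\Sigma_i-I$ and $\mathbb Ey_0y_0^*\preceq(1+|s|^2)\Sigma_i+I$, both padded with zeros. Averaging the moment generating series over $s$ gives $\exp(q_i(\zeta)/2)$. Hence
$$\mathbb E_i\,y^{\otimes2p}=\frac{(2p)!}{2^pp!}\,T_{q_i^p},$$
which gives the mean.

Expand $\mathbb E[\,|P(y)|^2\mid s]$ by Wick's formula into at most $(4p)^{4p}$ partial pairings. An unpaired index costs the norm of the mean. A pair within one copy of $T_P$ costs $|\Sigma_i-I|$. A pair joining the two copies costs the operator norm of $\mathbb Ey_0y_0^*$. Each term is therefore at most $|T_P|^2\big(C(1+|s|^2)(1+|\theta_i|)\big)^{4p}$. Averaging over $s$ finishes the proof. $\square$

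**Small Subspaces.** The space $\mathcal F_p$ is too large to handle directly, but the polynomials $q_i^p$ span at most $k$ dimensions.

**Lemma 6.** *Let $0<\tau<1$. At cost $\mathrm{poly}(d,\Gamma,1/\tau,1/\beta)$ and with probability $1-\beta$, we can find at most $k$ polynomials $P_{p,l}\in\mathcal F_p$ for each $p\le2n$, with the following properties. They can be evaluated in time $\mathrm{poly}(d,k,n)$, their Gram matrix has norm at most $2$, and the operator $\Pi_pQ=\sum_l\langle P_{p,l},Q\rangle P_{p,l}$ satisfies*
$$\sqrt{w_i}\,\|q_i^p-\Pi_pq_i^p\|\le\sqrt\tau\,N_i^{O(p)}\quad\text{for all }i.$$

*Proof.* Start with the constant $1$ at $p=0$. At level $p$, let $\mathcal U$ be spanned by the products of the $P_{p-1,l}$ with quadratic monomials. Its dimension is at most $k(d+1)^2$.

By (5), a unit vector of $\mathcal F_p$ has fourth moment at most $16^p$. Apply Chebyshev's inequality in an orthonormal basis of $\mathcal U$. It shows that $\mathrm{poly}(d,\Gamma,1/\tau,1/\beta)$ Gaussian points approximate all squared norms on $\mathcal U$ within a factor $1\pm\tau/3$. Orthonormalizing for the real part of the empirical inner product gives a basis whose true Gram matrix is within $\tau$ of the identity. Let $U$ map coordinates in this basis to polynomials. Then $UU^*$ is within $\tau$ of the projection onto $\mathcal U$.

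Put $v_i=U^*q_i^p$. The matrix $\sum_iw_iv_iv_i^\top$ has rank at most $k$. By Lemma 5 and (4), its entries are $(t+4)$-view queries with second moment $\Gamma^{O(1)}$. Estimate it by a symmetric matrix, within $\tau$ in operator norm. Let the columns of $E$ be the top $k$ eigenvectors of the estimate, or all of them if there are fewer. Weyl's inequality gives
$$w_i\,|(I-EE^\top)v_i|^2\le2\tau.$$

Take the columns of $UE$ as the $P_{p,l}$, so that $\Pi_p=UEE^\top U^*$. They are evaluated level by level. Let $e_p=\sqrt{w_i}\,\|q_i^p-\Pi_pq_i^p\|$. Since $q_i\,\Pi_{p-1}q_i^{p-1}\in\mathcal U$,
$$e_p\le N_ie_{p-1}+\tau N_i^p+2\sqrt\tau.$$
The bound follows by induction. $\square$

**The Sketch.** After building the subspaces, draw independent standard complex Gaussian matrices $Z,Z'$ of size $(d+1)\times a$. Define
$$S_i=Z^\top\theta_iZ'/a\in\mathbb C^{a\times a}.$$

**Lemma 7.** *At cost $\mathrm{poly}(d,\Gamma,1/\xi,1/\beta)$ and with probability $1-\beta$, we can estimate within $\xi$ all sums*
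$$\sum_iw_i\,M(S_i)\,\overline{M'(S_i)}\,\chi(\theta_i).$$
*Here $M,M'$ are monomials of degree at most $2n$, and $\chi(\theta)$ is $1$, an entry of $\theta$, or $|\theta|^2$.*

*Proof.* Let $Y=[Z,Z']$. The entries of $aS_i$ are entries of $Y^\top\theta_iY$. For independent random signs $\epsilon_j$, polarization gives
$$\prod_{j\le p}x_j=\frac1{p!}\,\mathbb E\Big[\prod_j\epsilon_j\,\Big(\sum_j\epsilon_jx_j\Big)^p\Big].$$
A monomial of degree $p$ is thus a combination of powers $\mathrm{tr}(AY^\top\theta_iY)^p$, where $A$ is real symmetric with operator norm at most $p$. Write $A=\sum_j\lambda_ju_ju_j^\top$ with orthonormal $u_j$. The trace equals $\sum_j\lambda_jq_i(\zeta_j)$, where the $\zeta_j=Yu_j$ are independent standard complex Gaussian vectors.

Expanding the power writes $M(S_i)$ as a combination of products
$$\prod_{j=1}^{2a}q_i(\zeta_j)^{p_j},\qquad\sum_jp_j=p.$$
The number of terms and their total absolute coefficient are $n^{O(n)}$. Neither the coefficients nor the $u_j$ depend on $Y$ or $i$.

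Estimate the $j$-th factor, on its own two views, by
$$\sum_lP_{p_j,l}(\zeta_j)\cdot2^{p_j}p_j!\,P_{p_j,l}(y).$$
Its mean under $f_i$ is $(\Pi_{p_j}q_i^{p_j})(\zeta_j)$. Its second moment, averaged over $\zeta_j$, is at most $4kN_i^{O(p_j)}$. Combining the factors gives a $4a$-view statistic $\widehat M$. Independence of the $\zeta_j$ within each product, Lemma 6 and telescoping give
$$\mathbb E_Y\big[\,|M(S_i)|^2+\mathbb E_i|\widehat M|^2\big]\le k^{O(a)}N_i^{O(n)},$$
$$w_i\,\mathbb E_Y\big|\mathbb E_i\widehat M-M(S_i)\big|^2\le\tau N_i^{O(n)}.$$
There are $\Gamma^{O(1)}$ pairs $(i,M)$. By Markov's inequality, with probability $1-\beta/3$ all these bounds hold for the realized $Y$, after multiplication by $\Gamma^{O(1)}/\beta$.

The function $\chi$ has an unbiased four-view estimator with second moment $\mathrm{poly}(d,N_i)$. On disjoint views, multiply this estimator, $\widehat M$, the conjugate of $\widehat{M'}$, and the acceptance indicator. The result is a query with $t+8a+4=O(t)$ views. By (4), its second moment is $\mathrm{poly}(d,\Gamma,1/\beta)$ and its bias is at most $\sqrt\tau\,\mathrm{poly}(d,\Gamma,1/\beta)$. Choose $\tau$ to make the bias at most $\xi/2$, and apply Lemma 1. $\square$

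### 3.4. Isolating a Component

The sketch has too few columns to preserve distances closely in case (ii), but it does preserve them within the factor $\omega$.

**Lemma 8.** *With probability at least $1/2$, every $\Delta$ among the $\theta_i$ and their differences satisfies*
$$|\Delta|/\omega\le|Z^\top\Delta Z'|/a\le\omega|\Delta|.$$

*Proof.* For $\Delta\ne0$, let $X=|\Delta Z'|^2/|\Delta|^2$. This is a sum of $a$ independent variables, each a convex combination of unit exponentials. By convexity, $\mathbb Ee^{uX}\le(1-u)^{-a}$ for $u<1$. Taking $u=1/2$ and $u=-\omega$ shows that $X\in[a/\omega,a\omega]$, except with probability $2(e/\omega)^a$. Given $Z'$, the same holds for $|Z^\top\Delta Z'|^2/|\Delta Z'|^2$. A union bound over at most $k^2$ matrices finishes the proof. $\square$

*Proof of Lemma 3.* Let $\eta=\delta/(8C_0)$ and $\rho=\eta/\omega$. Consider the grid of mesh $\rho/(4a)$ in $\mathbb C^{a\times a}$, restricted to the ball of radius $\omega R$. By a volume bound and (2), it has $\Gamma^{O(1)}$ points. For each grid point $B$, define
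$$\psi(S)=\mathsf T_n\Big(1+\frac{\rho^2/4-|S-B|^2}{(2\omega R)^2}\Big),\qquad W_j=w_j\,\psi(S_j)^2\ge0,$$
where $\mathsf T_n$ is the Chebyshev polynomial of degree $n$.

The polynomial $\psi^2$ has degree at most $2n$ in each of $S$ and $\bar S$. Its total absolute coefficient is $\Gamma^{O(1)}$ by (2). Lemma 7 therefore gives estimates $\hat m_0,\hat m_1,\hat m_2$, each with error at most $\eta^2/100$, of
$$m_0=\sum_jW_j,\qquad m_1=\sum_jW_j\theta_j,\qquad m_2=\sum_jW_j|\theta_j|^2.$$
We keep $\hat m_1$ symmetric with zero corner entry. Put $\hat\theta=\hat m_1/\hat m_0$. We output the Gaussian with parameter $\hat\theta$ if
$$\hat m_0\ge1,\qquad|\hat\theta|\le1/4,\qquad\hat m_2/\hat m_0-|\hat\theta|^2\le3\eta^2.\tag{6}$$

**Every candidate is close to a component.** Condition (6) implies $\sum_jW_j|\theta_j-\hat\theta|^2\le4\eta^2m_0$ and $m_0>0$. Hence some $\theta_j$ is within $2\eta$ of $\hat\theta$. By Lemma 2(b), the Hellinger distance is at most $\delta/4$. This argument does not use Lemma 8.

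**Every target is found.** Assume the event of Lemma 8, and let $i$ be a target. Then $|\theta_i|\le R/2$, so some grid point $B$ is within $\rho/4$ of $S_i$. Since $\mathsf T_n(1+u)\ge\frac12(1+\sqrt{2u})^n$ for $u\ge0$, the choice of $n$ gives
$$W_i\ge\tfrac18\exp\big(cn\eta/(\omega^2R)\big)\ge4kR^2/\eta^2.\tag{7}$$

Now take $j$ with $|\theta_j-\theta_i|\ge\eta$. If $|\theta_j|\le R$, then $\rho/2\le|S_j-B|\le2\omega R$. The argument of $\mathsf T_n$ lies in $[0,1]$, so $W_j\le1$. If $|\theta_j|>R$, then $|S_j-B|\le2\omega|\theta_j|$. The bound $|\mathsf T_n(x)|\le\max(1,2|x|)^n$ gives $\psi(S_j)^2\le(2|\theta_j|/R)^{4n}$, and (3) applies. In either case $W_j|\theta_j-\theta_i|^2\le4R^2$, so
$$\sum_{j:\,|\theta_j-\theta_i|\ge\eta}W_j|\theta_j-\theta_i|^2\le4kR^2.\tag{8}$$

Together, (7) and (8) give $\sum_jW_j|\theta_j-\theta_i|^2\le2\eta^2m_0$. The weighted mean is thus within $\sqrt2\eta$ of $\theta_i$, and the weighted variance is at most $2\eta^2$. Hence (6) holds and $|\hat\theta-\theta_i|\le2\eta$.

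Finally, repeat with $O(\log(2/\beta))$ independent sketches, dividing the allowed failure probability among them, and take the union of the candidates. $\square$

## 4. Scalability

Algorithm 1 has $J=O\big((\sqrt d/\delta)(b+\log(d/\delta))\big)$ iterations, each with at most $k$ calls to Lemma 3. Taking $\beta=1/(20kJ)$ gives total cost $\mathrm{poly}(d,b)\,k^{O(t)}$. This proves Theorem 2.

The exponent of $d$ is an absolute constant. At fixed accuracy, the algorithm is therefore polynomial in $d$ and $b$ for up to $\exp(O(\sqrt{\log d}))$ arbitrary components. With independent draws, statistical query algorithms need complexity $d^{\Omega(\log k)}$, even for equal weights and a common covariance (Diakonikolas et al., 2025).

When the components are distinct at scale $\varepsilon$, the same cost yields the entire batch distribution.

**Corollary 1.** *Suppose the components are pairwise at total variation distance at least $\varepsilon$. Within the bounds of Theorem 2, we can output a $k$-MMM within total variation distance $1/k$ of $Q^k$, with probability at least $0.9$.*

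*Proof.* Run one more iteration with $\sigma=0$. Separation ensures that (8) covers every $j\ne i$. Let $\eta'=c/k^2$, and enlarge the constant in $n$ so that (7) gives $W_i\ge4kR^2/\eta'^2$. Use $\eta'$ in place of $\eta$ in (6) and in the estimation tolerance. Pruning leaves exactly one candidate per component, at total variation distance at most $k^{-2}$. These errors add over the $k$ components. $\square$

## 5. Conclusions

For comparable covariances, recovering a matching mixture has complexity $k^{\Theta(\log k/\log\log k)}$ in $k$, in both samples and time. The constraint that Azimi et al. imposed to keep batches diverse thus removes the exponential barrier faced by ordinary mixtures, although it does not make recovery polynomial.

For unrestricted covariances, our upper and lower bounds differ by a factor $\log\log k$ in the exponent. The algorithm also assumes that the batches follow the model, and it does not count nearly identical components separately. Fitting a matching mixture to an arbitrary sequential policy remains open.

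## A. Proof of Theorem 1

Fix integers $D\ge r\ge2$. We first build two sets of Gaussians that fewer than $r$ views can barely distinguish, and then turn them into matching mixtures.

**A Mean Value Identity.** Consider functions of a Hermitian $r\times r$ matrix $\Theta$. Let $\mathcal P$ be the real span of the functions $\mathrm{tr}(\Theta Z)^m$, where $0\le m\le D$ and $Z$ is Hermitian and *singular*.

Let $\mathcal E$ be a set of $r^2$ Hermitian matrices of operator norm at most $1$ such that the numbers $\mathrm{tr}(ZE)$, $E\in\mathcal E$, are the real and imaginary coordinates of $Z$. Put $\Theta_0=-I/4$ and
$$X=\Big\{\Theta_0+s\,vv^*+\sum_{l=1}^ru_lE_l\ :\ v\in\mathbb C^r,\ |v|=1,\ \tfrac18\le s\le\tfrac14,\ E_l\in\mathcal E,\ |u_l|\le\tfrac1{16r}\Big\},$$
where the $u_l$ are real. The set $X$ is compact and path-connected. It stays away from $\Theta_0$, yet it controls the value there.

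**Lemma 9.** *Every $F\in\mathcal P$ satisfies $|F(\Theta_0)|\le D^{O(r)}\max_X|F|$.*

*Proof.* Let $e_j(Z)$ and $h_j(Z)$ be the elementary and complete symmetric polynomials in the eigenvalues of $Z$. Let $e_j(\partial)$ be the operator obtained from $e_j(Z)$ by replacing each coordinate $\mathrm{tr}(ZE)$ with the derivative along $E$. For $v$ uniform on the unit sphere, we claim that
$$F(\Theta_0)=\sum_{j=0}^{r-1}(-1)^j\,\partial_s^{\,r-1-j}\Big[\frac{s^{r-1}}{(r-1)!}\,\mathbb E_v\,(e_j(\partial)F)(\Theta_0+s\,vv^*)\Big]\tag{9}$$
for every $s$.

It suffices to check $F=\mathrm{tr}((\Theta-\Theta_0)Z)^m/m!$, since these functions span $\mathcal P$. The squared moduli of the coordinates of $v$ are uniform on the simplex, so
$$\mathbb E_v(v^*Zv)^l=\frac{l!\,(r-1)!}{(l+r-1)!}\,h_l(Z).$$
The right side of (9) therefore equals
$$\frac{s^m}{m!}\sum_{j\le\min(m,r-1)}(-1)^je_j(Z)\,h_{m-j}(Z).$$
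Since $Z$ is singular, $e_j(Z)=0$ for all $j\ge r$, and the sum may run over all $j\le m$. By the standard relation between the $e_j$ and $h_j$, it is $1$ for $m=0$ and $0$ otherwise. This proves (9).

Now $e_j(Z)$ is the sum of the principal minors of order $j$. Thus $e_j(\partial)$ is a combination of at most $(2r)^j$ products of $j$ derivatives along $\mathcal E$, with coefficients of modulus one. Each resulting term of (9) takes $r-1$ derivatives in the variables $s,u_1,\dots,u_r$ that parametrize $X$. It applies them to a polynomial of degree at most $D+r$ in each variable. By Markov's inequality for polynomials, each derivative multiplies the supremum by at most $16r(D+r)^2$. $\square$

**Equal Weights.** By Lemma 9 and the Hahn–Banach and Riesz theorems, there is a signed measure $\nu=\nu^+-\nu^-$ on $X$ such that
$$F(\Theta_0)=\int F\,d\nu\quad\text{for all }F\in\mathcal P.$$
It has mass $1$ and total variation $V\le D^{O(r)}$. To replace it by equally weighted points, we use the following result.

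**Theorem 3 (Kane, 2015, Theorem 4).** *Let $\lambda$ be a Borel probability measure on a path-connected space. Let $\mathcal W$ be a finite-dimensional space of bounded continuous functions containing the constants. Suppose its mean-zero members form a space of dimension $M_0>0$ and satisfy $\sup F\le K_0|\inf F|$. Then for every integer $N>(M_0-1)(K_0+1)$ there are $N$ points, with repeats allowed, whose uniform distribution agrees with $\lambda$ on $\mathcal W$.*

Let $\mathcal W$ be the restriction of $\mathcal P$ to $X$. The set $X$ is a union of $r^{2r}$ pieces, each with $3r+1$ real parameters. Hence
$$M=\dim\mathcal W\le r^{2r}(2D+1)^{3r+1}=D^{O(r)}.$$
Choose $x_1,\dots,x_M\in X$ to maximize the absolute determinant of a basis of $\mathcal W$ evaluated at these points. Cramer's rule gives $\max_X|F|\le\sum_j|F(x_j)|$ for $F\in\mathcal W$.

Let $K=4M^2+2\lceil V\rceil+1$. Add the mass $(K-\nu^+(X))/M$ at every $x_j$ to both $\nu^+$ and $\nu^-$. The resulting measures have masses $K$ and $K-1$. After normalization, each gives every $x_j$ mass at least $1/(2M)$. For either measure, a mean-zero $F$ therefore satisfies
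$$\sup F\le2M\int|F|\le4M\,|\inf F|.$$

Theorem 3 replaces the two measures by $K$ and $K-1$ points of $X$. Call the first multiset $\mathcal A'$, and let $\mathcal A$ be the second together with $\Theta_0$. Both have size $K=D^{O(r)}$, and
$$\sum_{\Theta\in\mathcal A}F(\Theta)=\sum_{\Theta\in\mathcal A'}F(\Theta)\quad\text{for all }F\in\mathcal P.\tag{10}$$

**The Components.** Identify $\mathbb C^r$ with $\mathbb R^{2r}$, and let $\widehat\Theta$ be the real symmetric matrix of the form $z\mapsto z^*\Theta z$. Put $f_\Theta=N(0,I+\widehat\Theta)$ and $\gamma=N(0,I)$. Let $Q$ have the components $f_\Theta$ for $\Theta\in\mathcal A$, together with $k-K$ copies of $\gamma$. Define $Q'$ from $\mathcal A'$ in the same way.

All covariance eigenvalues lie in $[11/16,17/16]$, so both models are $1$-bounded and $2$-comparable. The model $Q$ contains $N(0,\frac34I)$. Every component of $Q'$ has variance at least $13/16$ in some direction. Thus, for a small absolute $\varepsilon_0$, no list $\varepsilon_0$-recovers both models.

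Let $L_\Theta=f_\Theta/\gamma$. All norms below are Gaussian $L^2$ norms. The Hermite coefficients of $L_\Theta^{\otimes\ell}$ have generating function
$$\exp\Big(\tfrac12\,\mathrm{tr}\Big(\Theta\sum_{j\le\ell}z_jz_j^*\Big)\Big).$$
They vanish in odd degree, and in degree $2m$ they are homogeneous of degree $m$ in $\Theta$. For $\ell<r$, the matrix $\sum_jz_jz_j^*$ is singular. The coefficients of degree at most $2D$ then lie in $\mathcal P$, and their sums over $\mathcal A$ and $\mathcal A'$ agree by (10).

Each $\Theta$ has operator norm at most $5/16$, so $\|L_{2\Theta}\|^2=\det(I-4\widehat\Theta^2)^{-1/2}\le2^r$. By homogeneity, the part of $L_\Theta^{\otimes\ell}$ above degree $2D$ has norm at most $2^{r^2/2-D}$.

Set $\varphi_\Theta=L_\Theta-1$, so that $\|\varphi_\Theta\|\le2^r$. Let $p_\ell=\sum_{\Theta\in\mathcal A}\varphi_\Theta^{\otimes\ell}$, and use primes for $\mathcal A'$. A fixed orthogonal projection maps $L_\Theta^{\otimes\ell}$ to $\varphi_\Theta^{\otimes\ell}$. Hence
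$$\|p_\ell-p'_\ell\|\le K\,2^{r^2-D}\qquad(\ell<r).\tag{11}$$

**Independent Draws.** Take $r=2$ and $D=\lfloor k^c\rfloor$, with $c$ small enough that $K\le k$. By (11), the two uniform mixtures are within total variation distance $2^{4-D}$. This proves the second claim of the theorem.

**Batches.** Take $r=\lfloor c\log k/\log\log k\rfloor$ and $D=r^2+\lceil r\log_2k\rceil$. For small $c$ and large $k$, we have $K\le k^{1/5}$ and $2(K2^r)^2\le\sqrt k$. The right side of (11) is at most $Kk^{-r}$.

Let $\Lambda$ be the density of a randomly ordered batch from $Q$, relative to $\gamma^{\otimes k}$. Let $A_\ell$ be the sum of $\varphi_{\Theta_1}\otimes\dots\otimes\varphi_{\Theta_\ell}$ over ordered selections without replacement from $\mathcal A$. Write $(k)_\ell$ for the falling factorial. The copies of $\gamma$ have $\varphi=0$, so
$$\Lambda(x)=\sum_{J\subseteq[k]}\frac{A_{|J|}(x_J)}{(k)_{|J|}}.$$
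These terms are orthogonal because each $\varphi_\Theta$ has mean zero. Consequently
$$\|\Lambda-\Lambda'\|^2=\sum_{\ell=1}^K\frac{\|A_\ell-A'_\ell\|^2}{\ell!\,(k)_\ell},\qquad(k)_\ell\ge(k/2)^\ell.$$

For $\ell\ge r$, use $\|A_\ell\|,\|A'_\ell\|\le(K2^r)^\ell$. These terms contribute at most $4e\,k^{-r/2}$.

For $\ell<r$, Möbius inversion over partitions of $\{1,\dots,\ell\}$ gives
$$A_\ell=\sum_\pi\ \bigotimes_{J\in\pi}(-1)^{|J|-1}(|J|-1)!\;p_{|J|}.$$
The absolute coefficients sum to $\ell!$. Telescoping each product with (11) gives
$$\|A_\ell-A'_\ell\|\le\ell\cdot\ell!\,k^{-r}(K2^r)^\ell.$$
Since $r^3\le\sqrt k$, these terms contribute at most $rk^{-2r}$.

Thus $Q$ and $Q'$ are within total variation distance $2k^{-r/4}$. An estimator that succeeds on both with probability $2/3$ needs at least $k^{r/4}/6$ batches. The dimension is $2r\le\log k$. $\square$
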